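# Forecasting a Latently Segmented or Networked Gaussian Vector Autoregression Without Finding the Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis for time series seeks a contemporaneous transformation that splits a $p$-variate series into uncorrelated groups, in order to forecast it better. The transformation may be poorly identified, and it may not exist. We show that the gain in forecasting can be obtained without finding it, and also in many cases where it does not exist.

Consider a Gaussian autoregression of fixed order $K$ whose spectral density is bounded above and below. Suppose that after an unknown, possibly dense, well-conditioned change of coordinates it splits into groups of bounded size, or has bounded bandwidth, or lives on a planar network of bounded degree. In Kullback–Leibler forecasting risk, least squares pays for $(K+\frac12)p^2$ parameters. We construct an estimator that pays for at most $(1+\varepsilon)p^2$. Its risk exceeds by at most $\varepsilon p^2/n$ the local minimax risk of an oracle who knows the entire latent model.

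These bounds hold for large $p$ and all sample sizes $Cp\le n\le e^p$ outside a set on which $\sum 1/n$ is bounded. They therefore determine the leading term of the cumulative risk. No eigenvalue gap is assumed. The running time is polynomial, although with a very large exponent.

## 1. Introduction

A vector autoregression (VAR) of order $K$ in dimension $p$ has about $(K+\frac12)p^2$ parameters. To first order, each estimated parameter adds $1/(2n)$ to the logarithmic loss of a forecast based on $n$ observations. Reducing this count is a central problem in multiple time series analysis.

One approach restricts the coefficients in the observed coordinates, for example to be sparse (Basu and Michailidis, 2015) or banded (Guo, Wang and Yao, 2016). Such structure is destroyed when the components are mixed. A second approach looks for better coordinates (Box and Tiao, 1977; Tiao and Tsay, 1989). The TS-PCA of Chang, Guo and Yao (2018) seeks a representation $y_t=Ax_t$ in which $x_t$ consists of groups that are uncorrelated at all lags. If the groups are small, essentially only the $p^2$ entries of $A$ remain to be estimated. The potential benefit of segmentation is thus the reduction from $(K+\frac12)p^2$ to $p^2$.

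Chang, Guo and Yao prove consistency for the group subspaces under an eigenvalue gap, with sparsity of $A$ when $p$ is large. They stress that a segmentation need not exist, and they report empirically that forecasts improve even when it does not. Two questions are left open. Can the whole benefit be realised by a polynomial-time procedure, without a gap or sparsity? Can it be realised for series that have no segmentation?

We answer both positively for Gaussian VARs of fixed order with spectra bounded above and below, in the sense stated in the abstract. The latent groups must have bounded size, but they may interact, provided that their boundaries are small. We show that this structure forces a larger matrix, affine in the VAR parameters, to be rank deficient. The rank deficiency alone pins down almost every direction in the parameter space other than changes of coordinates. It can be imposed by one singular value decomposition and one linear system, and the matrix $A$ is never estimated.

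Later work on segmentation treats frequency components (Sundararajan, 2021), matrix series (Han et al., 2024) and functional series (Chang et al., 2024). These methods estimate the transformation in a segmented model. So do algorithms for joint block diagonalisation (Maehara and Murota, 2011; Cai and Li, 2021). For groups of size one, He and Kressner (2024) give a gap-free guarantee in which the error norm is inflated by a factor of order $p^{3.5}$. We know of no earlier polynomial-time method attaining the oracle constant without a gap, even under exact segmentation, nor of one for a banded or planar model in unknown coordinates.

Several ideas used below come from elsewhere. Estimation under rank restrictions goes back to Anderson (1951). Ostrovsky et al. (2016) exploit shift-invariant structure in signals without identifying it. Mai, Speicher and Yin (2023) relate kernels of linear matrix pencils to a dimension introduced by Connes and Shlyakhtenko (2005). Our dimension count is a finite, noise-stable relative of the Følner arguments of Cheeger and Gromov (1986) and Elek (2003), and it uses a theorem of Forster (2002).

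Section 2 describes the model, the method and the algebraic result behind it. Section 3 states the risk bounds, and Section 4 discusses their limits. All proofs are in the Appendix.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix or linear map. For a tuple of matrices, $\|\cdot\|_2$ is the largest operator norm and $\|\cdot\|_F^2$ is the sum of the squared Frobenius norms. The number of singular values exceeding $u$ is denoted by $\operatorname{rank}_u$. Throughout,
$$\sigma=(p/n)^{1/2}.$$

## 2. Methodology

### 2.1. Setting

We observe $y_1,\dots,y_n$ from a stationary causal process
$$y_t=\sum_{k=1}^K\Phi_ky_{t-k}+\epsilon_t,\qquad \epsilon_t\ \text{i.i.d. } N(0,\Sigma).$$
Put $\Phi=(\Phi_1,\dots,\Phi_K)$, $z_t=(y_{t-1}^{\mathsf T},\dots,y_{t-K}^{\mathsf T})^{\mathsf T}$ and $\Gamma=\operatorname{Var}(z_t)$. We identify $\theta=(\Phi,\Sigma)$ with the tuple
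$$(\theta_1,\dots,\theta_m)=(\Phi_1,\dots,\Phi_K,\Phi_1^{\mathsf T},\dots,\Phi_K^{\mathsf T},\Sigma),\qquad m=2K+1.$$
Tuples of this form, with the last entry symmetric, make up a subspace $\mathbb D_+$ of $\mathbb D=(\mathbb R^{p\times p})^m$. Its orthogonal complement is denoted by $\mathbb D_-$.

Forecasting a fresh observation with $\vartheta=(\Phi',\Sigma')$ instead of $\theta$ increases the expected logarithmic loss by
$$\ell(\vartheta,\theta)=\tfrac12\operatorname{tr}\{\Sigma'^{-1}(\Phi'-\Phi)\Gamma(\Phi'-\Phi)^{\mathsf T}\}+\tfrac12\{\operatorname{tr}(\Sigma'^{-1}\Sigma)-p-\log\det(\Sigma'^{-1}\Sigma)\}.$$
The first term is a standardised excess mean squared error. The Fisher norm of $H=(H_\Phi,H_\Sigma)\in\mathbb D_+$ is given by
$$\|H\|_\theta^2=\operatorname{tr}(\Sigma^{-1}H_\Phi\Gamma H_\Phi^{\mathsf T})+\tfrac12\operatorname{tr}\{(\Sigma^{-1}H_\Sigma)^2\}.\tag{2.1}$$
For invertible $B$, the series $By_t$ has parameter $B\cdot\theta=((B\Phi_kB^{-1})_k,\,B\Sigma B^{\mathsf T})$. This action is linear on $\mathbb D_+$ and leaves $\ell$ invariant.

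The *graph* of a parameter joins two indices $i\ne i'$ if some matrix in its tuple has a nonzero $(i,i')$ entry. For a set $I$ of indices, let $I^+$ consist of $I$ and its neighbours. Fix $M\ge1$.

**Definition.** The class $\mathcal P(b,h)$ consists of all $\theta^\circ=A\cdot\theta_x\in\mathbb D_+$ such that $\|\theta^\circ\|_2,\|A\|_2,\|A^{-1}\|_2\le M$ and the graph of $\theta_x$ has a vertex partition $I_1,\dots,I_q$ with
$$\max_j|I_j^+|\le b,\qquad \sum_j|I_j^+\setminus I_j|\le hp.$$

The matrix $A$, the graph and the partition are all unknown.

**Example 1.**

(i) The case $h=0$ is the model of Chang, Guo and Yao with groups of size at most $b$. Different groups may have identical dynamics.

(ii) If $\theta_x$ has bandwidth $w$, consecutive groups of length $s$ give $b=s+2w$ and $h=2w/s$.

(iii) For a planar graph of bounded degree, any $h>0$ is possible with $b$ depending only on $h$ and the degree. This is because deleting $O(p/\sqrt s)$ suitable vertices leaves components of size at most $s$ (Lipton and Tarjan, 1980).

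(iv) For any graph of maximum degree $\Delta$, singletons give $b=\Delta+1$ and $h=\Delta$.

**Example 2.** Let $K\ge2$, $\Sigma=I$ and $\Phi_1=\operatorname{diag}(1,\dots,p)/(4p)$. Let $\Phi_2$ have entries $1/8$ on the two diagonals adjacent to the main one and zeros elsewhere, and let the other coefficients vanish. This is case (ii) with $w=1$. Every invariant subspace of $\Phi_1$ is a coordinate subspace, and $\Phi_2$ preserves no nontrivial coordinate subspace. Hence no transformation segments this series, even into two groups.

### 2.2. The method

Suppose first that all the latent components are uncorrelated at all lags. Then $\Phi_1$ and $\Phi_2$ commute, whatever $A$ is. The matrix
$$\begin{pmatrix}0&\Phi_1&-\Phi_2\\-\Phi_1&0&I\\ \Phi_2&-I&0\end{pmatrix}$$
has rank $2p+\operatorname{rank}(\Phi_1\Phi_2-\Phi_2\Phi_1)$ (Strassen, 1983). The latent structure is therefore visible as a rank deficiency. We search over a general family of matrices of this kind.

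In the $k$th component of a tuple, let the pair of labels $(\mathrm{in},\mathrm{out})$ equal $(1,1)$ for $k\le K$, $(2,2)$ for $K<k\le2K$, and $(2,1)$ for $k=m$. With $A_1=A$ and $A_2=A^{-\mathsf T}$ we then have
$$(A\cdot\theta)_k=A_{\rm out}\theta_kA_{\rm in}^{-1}.$$

A *template* is a list $\mathcal T=(U,V_1,\dots,V_m)$ of $r_+\times r$ matrices. For $\vartheta\in\mathbb D$ it defines a linear map
$$L_{\mathcal T}(\vartheta):(\mathbb R^{p\times r_+})^2\to(\mathbb R^{p\times r})^m,\qquad (Y_1,Y_2)\mapsto(\vartheta_kY_{\rm in}U-Y_{\rm out}V_k)_{k\le m}.$$
This is affine in $\vartheta$, with linear part $L'_{\mathcal T}(H)Y=(H_kY_{\rm in}U)_k$.

The method has a small tuning constant $\alpha$ and a large one $a$. Put
$$\gamma=\alpha/b,\quad \eta=\sqrt\alpha/b,\quad \lambda=\alpha\eta^2,\quad \mu=(m+1)b^2,\quad D=\lceil\mu/\gamma\rceil,$$
$$N=\binom{\mu+D}{\mu},\qquad N_+=\binom{\mu+D+1}{\mu}\le(1+\gamma)N,\qquad r=Nb,\quad r_+=N_+b.$$
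None of these depends on $p$ or $n$. Let $n_2=\lfloor\alpha n\rfloor$ and $n_1=n-2n_2-K$. Let $\Theta$ be the convex set of $\vartheta=(\Phi',\Sigma')$ with $\|\vartheta\|_2\le2M$ and $\Sigma'\succeq(2M)^{-1}I$.

> **Step 1.** Compute the least squares estimator $\tilde\theta=(\tilde\Phi,\tilde\Sigma)$ from the times $K<t\le K+n_1$. Let $\tilde\Gamma$ be the average of $z_tz_t^{\mathsf T}$ over these times. Define $\|\cdot\|_\sim$ by inserting $\tilde\Sigma$ and $\tilde\Gamma$ in (2.1).
>
> **Step 2.** Consider every template with entries in $(\sigma/a)\mathbb Z\cap[-M^3,M^3]$. Let $\tilde P$ and $\tilde Q$ project onto the left and right singular subspaces of $L_{\mathcal T}(\tilde\theta)$ for singular values at most $a\sigma$, null spaces included. Minimise the quadratic
> $$\|\vartheta-\tilde\theta\|_\sim^2+\lambda^{-1}\|\tilde PL_{\mathcal T}(\vartheta)\tilde Q\|_F^2\tag{2.2}$$
> over $\mathbb D_+$. Project the minimiser onto $\Theta$ in Frobenius norm to obtain a candidate.
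>
> **Step 3.** Let $\hat\theta$ be the candidate with the largest conditional likelihood on the last $n_2$ observations.

**Remark 1.** For $n\ge2p$ there are at most $(n/p)^C$ templates, where $C$ does not depend on $p$ or $n$. Each requires a singular value decomposition of order $O(p)$ and a linear system in $O(p^2)$ unknowns. The projection onto $\Theta$ only clips singular values and eigenvalues. Counting a singular value decomposition at cubic cost, the total is $O\{(n/p)^Cp^6\}$ real operations.

### 2.3. The directions left free by a template

An infinitesimal change of coordinates moves $\theta$ in the direction
$$\mathcal D_\theta Z=\big((Z\Phi_k-\Phi_kZ)_k,\ Z\Sigma+\Sigma Z^{\mathsf T}\big),\qquad Z\in\mathbb R^{p\times p}.$$
The number of such directions that are visible at resolution $u$ is
$$d(\theta,u)=\operatorname{rank}_u\mathcal D_\theta\le p^2.$$
For $\theta^\circ\in\mathbb D_+$ we also use the map
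$$\mathcal O(Z_1,Z_2)=(Z_{\rm out}\theta^\circ_k-\theta^\circ_kZ_{\rm in})_k\in\mathbb D.$$
The following result is the core of the paper. It shows that a single template of bounded size leaves few other directions free.

**Proposition 1.** *Let $\theta^\circ\in\mathcal P(b,h)$ and $p\ge bN_+$. There is a template $\mathcal T$ with $\|\mathcal T\|_2\le M^3$ for which the following holds for every $\sigma>0$ and every $a\ge a_0(K,M,b,\alpha)$.*

*Let $P,Q$ be the left and right singular projections of $L=L_{\mathcal T}(\theta^\circ)$ for singular values at most $a\sigma$, and put $\mathcal JH=PL'_{\mathcal T}(H)Q$. If $\|\mathcal JH\|_F\le\eta\|H\|_F$ on a subspace $\mathcal Z_+\subset\mathbb D_+$, then*
$$\dim\mathcal Z_+\le d(\theta^\circ,\sigma)+(2h+c\alpha)p^2+(\operatorname{rank}_\sigma\mathcal O-\operatorname{rank}_{a^2\sigma}\mathcal O),$$
*where $c$ depends only on $K$ and $M$.*

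The last term counts singular values near the noise level. It is small for most $n$.

## 3. Theoretical properties

**Condition 1.** For all $\omega$, the eigenvalues of $\sum_k\operatorname{Cov}(y_{t+k},y_t)e^{-ik\omega}$ lie in $[M^{-1},M]$.

Under Condition 1, every segmented series with groups of size at most $b$ belongs to $\mathcal P(b,0)$. Indeed, standardising each group gives $AA^{\mathsf T}=\operatorname{Var}(y_t)$.

Write $R_n(\theta)=\mathbb E_\theta\,\ell(\hat\theta,\theta)$. Call a set $\mathcal N$ of positive integers *$C$-thin* if $\sum_{n\in\mathcal N}1/n\le C$. On a logarithmic scale, such a set is no larger than a bounded number of doublings of the sample size.

### 3.1. Upper bound

**Theorem 1.** *Fix $K,M,b$ and $\varepsilon\in(0,1)$. There are constants $\alpha,a,C$, depending only on these, such that the following holds whenever $p\ge C$, $Cp\le n\le e^p$ and $\theta$ satisfies Condition 1.*

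*(i) Without any structural assumption,*
$$R_n(\theta)\le(K+\tfrac12+\varepsilon)\frac{p^2}{2n}.$$

*(ii) For each $h\ge0$ and $\theta^\circ\in\mathcal P(b,h)$ there is a $C$-thin set $\mathcal N(\theta^\circ)$ such that, for $n\notin\mathcal N(\theta^\circ)$,*
$$R_n(\theta)\le\frac{d(\theta^\circ,\sigma)+(2h+\varepsilon)p^2}{2n}+C\|\theta-\theta^\circ\|_F^2.$$

**Remark 2.** Part (i) says that the method is never materially worse than the first-order risk of least squares. In part (ii) the effective number of parameters is at most $(1+2h+\varepsilon)p^2$, whatever the fixed order $K$. The last term allows weak links outside the latent graph.

### 3.2. Comparison with an oracle

Consider an oracle who is told the complete law of the latent series and a neighbourhood of the transformation. Its minimax risk is
$$R_n^*(\theta)=\inf_{\check\theta}\ \sup_{\|B-I\|_2\le1/2}\mathbb E_{B\cdot\theta}\,\ell(\check\theta,B\cdot\theta).$$
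The infimum is over all estimators of a VAR($K$) parameter, including those that depend on $\theta$.

**Theorem 2.** *For $\varepsilon\in(0,1)$ there is $C=C(K,M,\varepsilon)$ such that, under Condition 1 and for $n\ge C$,*
$$R_n^*(\theta)\ge(1-\varepsilon)\frac{d(\theta,C\sigma)}{2n}.$$

**Corollary 1.** *Fix $K,M,b$ and $\varepsilon\in(0,1)$. The constants $\alpha,a,C$ can be chosen so that the following holds for $p\ge C$ and every $\theta\in\mathcal P(b,h)$ satisfying Condition 1. For all $n\in[Cp,e^p]$ outside a $C$-thin set,*
$$R_n(\theta)\le R_n^*(\theta)+(h+\varepsilon)\frac{p^2}{n}.$$
*For every horizon $\bar n\in[Cp,e^p]$, without exception,*
$$\sum_{Cp\le n\le\bar n}R_n(\theta)\le\min\Big\{\sum_{Cp\le n\le\bar n}R_n^*(\theta),\ \frac{p^2}2\log\frac{\bar n}p\Big\}+(h+\varepsilon)p^2\log\frac{\bar n}p+Cp^2.$$

**Remark 3.**

(i) In Example 1(i)–(iii) we may take $h\le\varepsilon$. For these models, knowing the latent graph and all its coefficients is worth nothing at order $p^2/n$, outside a thin set of sample sizes.

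(ii) An estimator is *equivariant* if replacing the data $y_t$ by $By_t$ replaces $\check\theta$ by $B\cdot\check\theta$. Least squares is equivariant. So is unthresholded TS-PCA followed by groupwise least squares of order at most $K$. The risk of an equivariant estimator is the same at every $B\cdot\theta$, so its risk at $\theta$ itself is at least $R_n^*(\theta)$. Corollary 1 thus compares $\hat\theta$ with all such methods, process by process.

(iii) In Example 2, consider matrices $Z$ supported on $|i-j|>4pu$. They show that $d(\theta,u)\ge(1-8u)p^2-p$. The same bound holds for the segmented model with $\Phi_2=0$, and both models satisfy Condition 1 with $M=4$. By Theorem 2, the count $p^2$ cannot be lowered in either case.

## 4. Final remarks

For Gaussian VARs under Condition 1, the forecasting gain from segmentation needs only latent groups of bounded size with small boundaries. The groups need not be uncorrelated or distinguishable, and they need not be found.

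The results have four main limits. First, $K$ and $b$ are fixed. Second, the constants are so large that the procedure establishes polynomial-time attainability and is not a practical algorithm; we report no numerical work. Third, on the thin set we prove only Theorem 1(i), and we do not show that this set can be removed. Fourth, for general graphs of maximum degree $\Delta$ we obtain the count $(1+2\Delta+\varepsilon)p^2$, which is free of $K$ but is not claimed to be optimal.

## Appendix: Proofs

Constants $c$ depend only on $K$ and $M$. Constants $c_1$ may also depend on $b$ and $\alpha$, but not on $a$. We choose $\alpha$ small first, then $a$ large, then $C$ large.

### A.1. Proof of Proposition 1

We need a subspace that is spread evenly over the groups and is almost invariant under multiplication by their coefficients.

**Lemma 1.** *Let $x_1,\dots,x_q\in\mathbb R^\mu$ with $q\ge N_+$. There is a $q\times N_+$ matrix $W_+$ with orthonormal columns whose first $N$ columns form a matrix $W$ with the following properties. Every row of $W$ has squared norm $N/q$. For each $l\le\mu$, the columns of $\operatorname{diag}(x_{1,l},\dots,x_{q,l})W$ lie in the range of $W_+$.*

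*Proof.* We use Forster's theorem: if any $N$ of the vectors $v_1,\dots,v_q\in\mathbb R^N$ are linearly independent, there is an invertible $G$ such that the vectors $g_j=Gv_j/\|Gv_j\|$ satisfy $\sum_jg_jg_j^{\mathsf T}=(q/N)I$.

Let $v_j$ list the monomials of degree at most $D$ evaluated at $x_j$. For a dense set of configurations, the theorem applies and evaluation at the $q$ points is injective on polynomials of degree at most $D+1$. This is because the relevant determinants are nonzero polynomials in the points.

For such a configuration let $W$ have rows $(N/q)^{1/2}g_j^{\mathsf T}$. Its range consists of the vectors $(f(x_j)/\|Gv_j\|)_j$ with $\deg f\le D$. Extend $W$ to an orthonormal basis $W_+$ of the corresponding space for $\deg f\le D+1$. All the assertions then hold.

The assertions are closed conditions on $(x_1,\dots,x_q,W_+)$, and $W_+$ ranges over a compact set. Passing to a limit proves the lemma for every configuration. ∎

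**Construction of the template.** Let $S_j$ be the $p\times b$ matrix whose columns are the unit vectors indexed by $I_j^+$, padded with zero columns. Let $\pi_j$ be the $b\times b$ diagonal projection marking the columns indexed by $I_j$. Put
$$X_{j,k}=S_j^{\mathsf T}\theta_{x,k}S_j\pi_j,\qquad E_j=(E_{j,1},E_{j,2})=(A_1S_j,A_2S_j).$$
Then $\|X_{j,k}\|_2\le M^3$. On pairs of $p\times b$ matrices define
$$\partial_jY=(\theta^\circ_kY_{\rm in}\pi_j-Y_{\rm out}X_{j,k})_k .$$
The columns of $\theta_{x,k}$ indexed by $I_j$ are supported in $I_j^+$. Hence $\theta_{x,k}S_j\pi_j=S_jX_{j,k}$, which gives $\partial_jE_j=0$. Each vertex has at most $b-1$ neighbours, so
$$\sum_jS_j\pi_jS_j^{\mathsf T}=I,\qquad I\preceq\sum_jS_jS_j^{\mathsf T}\preceq bI.\tag{A.1}$$

We have $N_+\le p/b\le q\le p$. Apply Lemma 1 with $x_j$ listing the entries of $\pi_j,X_{j,1},\dots,X_{j,m}$. It gives matrices $U$ and $V_k$ such that
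$$\operatorname{diag}_j(\pi_j)(W\otimes I_b)=(W_+\otimes I_b)U,\qquad \operatorname{diag}_j(X_{j,k})(W\otimes I_b)=(W_+\otimes I_b)V_k.$$
Their norms are at most $M^3$. They form the template $\mathcal T$, which does not depend on $\sigma$ or $a$.

Let $w_j$ and $w_j^+$ be the rows of $W$ and $W_+$. The $j$th block rows of the last identities give, for every pair $Y$ of $p\times b$ matrices,
$$L(w_j^+\otimes Y)=w_j\otimes\partial_jY,\qquad L'_{\mathcal T}(H)(w_j^+\otimes Y)=w_j\otimes(H_kY_{\rm in}\pi_j)_k.\tag{A.2}$$

**Step 1: the rank of $\partial=\bigoplus_j\partial_j$.** The map $\partial$ ignores the padded columns. The remaining columns span a space of dimension at most $2(1+h)p^2$.

For $Z=(Z_1,Z_2)$ consider the element $Y=(Z_1E_{j,1},Z_2E_{j,2})_j$ of that space. Since $\partial_jE_j=0$, the $(j,k)$ component of $\partial Y$ is $-(\mathcal OZ)_kE_{j,\rm in}\pi_j$. By (A.1),
$$\|\partial Y\|_F\le M\|\mathcal OZ\|_F,\qquad \|Y\|_F\ge\|Z\|_F/M.$$
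Thus $\|\partial Y\|_F\le M^2\sigma\|Y\|_F$ on a subspace of dimension $2p^2-\operatorname{rank}_\sigma\mathcal O$. The min–max principle gives
$$\kappa:=\operatorname{rank}_{M^2\sigma}\partial\le\operatorname{rank}_\sigma\mathcal O+2hp^2.\tag{A.3}$$

**Step 2: the rank of $L$.** Let $\Pi_j$ be the right singular projection of $\partial_j$ for singular values at most $M^2\sigma$. Then $\sum_j\operatorname{rank}\Pi_j=2pbq-\kappa$. Take $a^2\ge M^4/\gamma$. For a unit vector $Y$ in the range of $\Pi_j$, (A.2) gives
$$\|(I-Q)(w_j^+\otimes Y)\|_F^2\le(a\sigma)^{-2}\|L(w_j^+\otimes Y)\|_F^2\le\gamma\|w_j^+\|^2.$$
The operator $\Xi=\sum_j(w_j^+)^{\mathsf T}w_j^+\otimes\Pi_j$ satisfies $0\preceq\Xi\preceq I$, and $\|w_j^+\|^2\ge N/q$. Therefore
$$\operatorname{rank}Q\ge\operatorname{tr}(Q\Xi)\ge(1-\gamma)\frac Nq(2pbq-\kappa).$$
Since $\operatorname{rank}_{a\sigma}L=2pbN_+-\operatorname{rank}Q$ and $N_+\le(1+\gamma)N$, we obtain
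$$\frac qN\operatorname{rank}_{a\sigma}L\le\kappa+4\gamma pbq\le\kappa+4\alpha p^2.\tag{A.4}$$

**Step 3: free directions in $\mathbb D$.** Let $\mathcal Z\subset\mathbb D$ be a subspace on which $\|\mathcal JH\|_F^2\le2\eta^2\|H\|_F^2$.

Call $j$ *good* if $\|w_j^+\|^2\le2N/q$. The nonnegative numbers $\|w_j^+\|^2-N/q$ sum to at most $\gamma N$, so at most $\gamma q$ indices are not good.

The vectors $e_j=w_j^+\otimes E_j/\|w_j\|$ lie in $\ker L$ by (A.2), so $Qe_j=e_j$. Let $(\beta_j)$ be real coefficients supported on the good indices. For $s=1,2$, the $s$th component of $\sum_j\beta_je_j$ is
$$A_s(S_1,\dots,S_q)\big\{\operatorname{diag}(\beta_j/\|w_j\|)W_+\otimes I_b\big\}.$$
By (A.1), $A_s(S_1,\dots,S_q)$ has squared operator norm at most $M^2b$. The factor in braces has squared Frobenius norm at most $2b\sum_j\beta_j^2$. Hence $\|\sum_j\beta_je_j\|_F^2\le4M^2b^2\sum_j\beta_j^2$. For $H\in\mathcal Z$ it follows that
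$$\sum_{j\ \rm good}\|PL'_{\mathcal T}(H)e_j\|_F^2\le4M^2b^2\|\mathcal JH\|_F^2\le8M^2\alpha\|H\|_F^2.\tag{A.5}$$

Put $u_j=w_j/\|w_j\|$ and $G_j=(H_kE_{j,\rm in}\pi_j)_k$. Then $L'_{\mathcal T}(H)e_j=u_j\otimes G_j$, and (A.1) gives $\sum_j\|G_j\|_F^2\ge\|H\|_F^2/M^2$. In particular $H\mapsto(G_j)_j$ is injective. Let $\mathcal Z'\subset\mathcal Z$ be the subspace on which $G_j=0$ whenever $j$ is not good. Its codimension in $\mathcal Z$ is at most $\gamma q\cdot mpb\le\alpha mp^2$.

Define positive semidefinite operators $\Lambda_j$ by $\langle G,\Lambda_jG\rangle=\|(I-P)(u_j\otimes G)\|_F^2$. Since $\sum_ju_j^{\mathsf T}u_j=(q/N)I$,
$$\sum_j\operatorname{tr}\Lambda_j=\frac qN\operatorname{tr}(I-P)=\frac qN\operatorname{rank}_{a\sigma}L.$$
By (A.5), the quadratic form of $\bigoplus_j\Lambda_j$ is at least $(1-8M^4\alpha)\sum_j\|G_j\|_F^2$ on the image of $\mathcal Z'$. Its trace is therefore at least $(1-8M^4\alpha)\dim\mathcal Z'$. Using (A.3), (A.4) and $\dim\mathcal Z'\le mp^2$, we conclude that
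$$\dim\mathcal Z\le\operatorname{rank}_\sigma\mathcal O+(2h+c\alpha)p^2.\tag{A.6}$$

**Step 4: passing to $\mathbb D_+$.** The domain of $\mathcal O$ is the orthogonal sum of $\{Z_2=-Z_1^{\mathsf T}\}$ and $\{Z_2=Z_1^{\mathsf T}\}$. These subspaces are mapped into $\mathbb D_+$ and $\mathbb D_-$ respectively. Call the two restrictions $\mathcal O_+$ and $\mathcal O_-$. Their singular values together are those of $\mathcal O$. Since $\mathcal O(Z,-Z^{\mathsf T})=\mathcal D_{\theta^\circ}Z$,
$$\operatorname{rank}_\sigma\mathcal O_+=d(\theta^\circ,\sqrt2\sigma)\le d(\theta^\circ,\sigma).$$

Direct substitution gives
$$L'_{\mathcal T}(\mathcal OZ)=\overline ZL-L\underline Z,$$
where $\overline Z$ multiplies the $k$th output on the left by $Z_{\rm out}$, and $\underline Z(Y_1,Y_2)=(Z_1Y_1,Z_2Y_2)$. Both maps have Frobenius norm at most $(mr_+)^{1/2}\|Z\|_F$. As $\|LQ\|_2,\|PL\|_2\le a\sigma$,
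$$\|\mathcal J\mathcal OZ\|_F\le2a\sigma(mr_+)^{1/2}\|Z\|_F.$$

Let $\mathcal Z_-\subset\mathbb D_-$ be spanned by the left singular vectors of $\mathcal O_-$ with singular values above $a^2\sigma$. If $a\ge2(mr_+)^{1/2}/\eta$, then $\|\mathcal JH\|_F\le\eta\|H\|_F$ on $\mathcal Z_-$. Hence (A.6) applies to the orthogonal sum $\mathcal Z_+\oplus\mathcal Z_-$. Subtracting $\dim\mathcal Z_-=\operatorname{rank}_{a^2\sigma}\mathcal O_-$ proves the proposition. ∎

### A.2. Statistical lemmas

Under Condition 1, the covariance matrix of any finite stretch of the series has eigenvalues in $[M^{-1},M]$. The same holds for its Schur complements, and in particular for $\Sigma$. It follows that $\|\theta\|_2\le M$, and that $\|\cdot\|_\theta$ and $\|\cdot\|_F$ agree up to factors $c$.

Let $F$ be the companion matrix. Since $\Gamma-F^K\Gamma(F^K)^{\mathsf T}=\operatorname{Var}(z_{t+K}\mid z_t)\succeq M^{-2}\Gamma$, we have
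$$\|F^s\|_2\le ce^{-s/c}.\tag{A.7}$$

Put $v_t=(y_t^{\mathsf T},z_t^{\mathsf T})^{\mathsf T}$, and let $\Psi$ be a fixed matrix. The average of $v_t^{\mathsf T}\Psi v_t$ over $s$ consecutive times is a quadratic form in a standard Gaussian vector. Splitting the times into residue classes modulo $K+1$ shows that its matrix has Frobenius norm at most $c\|\Psi\|_F/\sqrt s$ and operator norm at most $c\|\Psi\|_2/s$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), with probability at least $1-2e^{-u}$ the average differs from its mean by at most
$$c\{\|\Psi\|_F(u/s)^{1/2}+\|\Psi\|_2\,u/s\}.\tag{A.8}$$

**Lemma 2.** *We can write $\tilde\theta-\theta=\xi+\rho$, where $\mathbb E\langle\xi,H\rangle_\theta^2=\|H\|_\theta^2/n_1$ for all $H\in\mathbb D_+$. Let $T$ be a fixed linear contraction of $(\mathbb D_+,\|\cdot\|_\theta)$, and let $n\ge Cp$. With probability at least $1-ce^{-p}$,*
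$$\|\xi\|_2+\|T\xi\|_2+\|\tilde\Gamma-\Gamma\|_2\le c\sigma,\qquad\|\rho\|_2\le c\sigma^2.$$

*Proof.* Put $G=n_1^{-1}\sum\epsilon_tz_t^{\mathsf T}$ and
$$\xi=\Big(G\Gamma^{-1},\ n_1^{-1}\sum\epsilon_t\epsilon_t^{\mathsf T}-\Sigma\Big),\qquad \rho=\big(G(\tilde\Gamma^{-1}-\Gamma^{-1}),\ -G\tilde\Gamma^{-1}G^{\mathsf T}\big).$$
Then $\langle\xi,H\rangle_\theta$ is the average of the martingale differences
$$\epsilon_t^{\mathsf T}\Sigma^{-1}H_\Phi z_t+\tfrac12\{\epsilon_t^{\mathsf T}\Sigma^{-1}H_\Sigma\Sigma^{-1}\epsilon_t-\operatorname{tr}(\Sigma^{-1}H_\Sigma)\},$$
each of which has variance $\|H\|_\theta^2$. This average satisfies (A.8) with $\|\Psi\|_F\le c\|H\|_F$.

For unit vectors $g,g'$, the variable $g^{\mathsf T}(T\xi)_kg'$ equals $\langle\xi,H\rangle_\theta$ for some $H$ with $\|H\|_F\le c$. Apply (A.8) with $u=cp$, and take a union bound over $1/4$-nets of the unit sphere. This bounds $\|T\xi\|_2$. The same argument bounds $\|\xi\|_2$ and $\|\tilde\Gamma-\Gamma\|_2$, and the bound on $\rho$ follows. ∎

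**Lemma 3.** *For $\vartheta\in\Theta$,*
$$c^{-1}\|\vartheta-\theta\|_F^2\le\ell(\vartheta,\theta)\le cp,\qquad\|\nabla_\vartheta\ell(\vartheta,\theta)\|_F\le c\|\vartheta-\theta\|_F,$$
$$\big|\ell(\vartheta,\theta)-\tfrac12\|\vartheta-\theta\|_\theta^2\big|\le c\|\vartheta-\theta\|_2\|\vartheta-\theta\|_F^2.$$

*Proof.* The first two inequalities follow from the definition of $\ell$, because $x-1-\log x$ is comparable to $(x-1)^2$ on $[(2M^2)^{-1},2M^2]$.

At $\vartheta=\theta$ the loss and its gradient vanish, and the Hessian is $\|\cdot\|_\theta^2$. At a general $\vartheta\in\Theta$, the Hessian in a direction $H$ is a finite sum of traces of products. Each product has two factors taken from $H$. Its other factors are bounded and Lipschitz in $\vartheta$ for the operator norm. The Hessian therefore differs from $\|H\|_\theta^2$ by at most $c\|\vartheta-\theta\|_2\|H\|_F^2$. Taylor's formula gives the remaining claims. ∎

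**Lemma 4.** *Let $\ell_{\min}$ be the smallest loss among the candidates. If $p\ge C$ and $Cp\le n\le e^p$, then*
$$R_n(\theta)\le(1+c\alpha)\,\mathbb E\ell_{\min}+\alpha p^2/n.$$

*Proof.* Step 3 minimises $\hat\ell(\vartheta)$, the average log likelihood ratio of $\theta$ to $\vartheta$ over the last $n_2$ times. Up to a constant, this is an average of forms $v_t^{\mathsf T}\Psi v_t$. Here $\|\Psi\|_2\le c$ and, by Lemma 3, $\|\Psi\|_F^2\le c\,\ell(\vartheta,\theta)$.

At the end of the sample used in Step 1, restart the process from an independent stationary state and keep the later innovations. Let $\hat\ell^*$ be the criterion for this copy, which is independent of the candidates. There is a gap of $n_2$ times before the validation period, so (A.7) gives
$$\mathbb E\sup_\Theta|\hat\ell-\hat\ell^*|\le cpe^{-n_2/c}.$$

By (A.8), each candidate satisfies $|\hat\ell^*-\ell|\le\alpha\ell+cu/(\alpha n_2)$ with conditional probability at least $1-2e^{-u}$. The logarithm of the number of candidates is at most $C'\log n\le C'p$, where $C'$ depends only on $K,M,b,\alpha,a$. A union bound and integration over $u$ give
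$$(1-\alpha)R_n(\theta)\le(1+\alpha)\mathbb E\ell_{\min}+C''p/n,$$
with $C''$ depending on the same quantities. The claim follows for large $p$. ∎

**Lemma 5.** *Fix $l$ nonnegative numbers, $0<u<v$ and $w>0$. The set of $n$ for which more than $w$ of the numbers lie in $(u\sigma,v\sigma]$ is $(l/w)\{1+2\log(v/u)\}$-thin.*

*Proof.* A number $s>0$ lies in this interval exactly when $pu^2/s^2<n\le pv^2/s^2$. The sum of $1/n$ over these $n$ is at most $1+2\log(v/u)$. Sum over the $l$ numbers and divide by $w$. ∎

### A.3. Proof of Theorem 1

For the zero template, the minimiser of (2.2) is $\tilde\theta$. By Lemmas 2 and 3, the expected loss of this candidate is at most
$$\frac{Kp^2+p(p+1)/2}{2n_1}+c\sigma^3p+cpe^{-p}.$$
We have $\sigma^2p=p^2/n$, $e^{-p}\le1/n$ and $n/n_1\le1+c\alpha$. Lemma 4 now proves (i).

If $\|\theta-\theta^\circ\|_F>\sigma\sqrt p/a$, then (ii) follows from (i), provided that $C\ge(K+1)a^2$. So assume that
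$$\|\theta-\theta^\circ\|_F\le\sigma\sqrt p/a.$$

Take $\mathcal T,L,P,Q,\mathcal J$ from Proposition 1. Let $\mathcal N(\theta^\circ)$ consist of those $n$ for which the interval $(\sigma/a,a^3\sigma]$ contains more than $a^{-8}p$ singular values of $L$, or more than $\alpha p^2$ singular values of $\mathcal O$. Neither operator depends on $n$, and they have at most $2r_+p$ and $2p^2$ singular values respectively. By Lemma 5 the set is $C$-thin. Fix $n\notin\mathcal N(\theta^\circ)$.

**Step 1: an ideal estimator.** Let $\mathcal I$ be the operator on $\mathbb D_+$ representing $\|\cdot\|_\theta^2$ in the Frobenius inner product. Restrict $\mathcal J$ to $\mathbb D_+$, and put
$$\mathcal K=\mathcal J^{\mathsf T}\mathcal J,\qquad T=(\mathcal I+\mathcal K/\lambda)^{-1}\mathcal I.$$
The operator $T$ is nonrandom and self-adjoint for the Fisher inner product. Its eigenvalues are $(1+s/\lambda)^{-1}$, where $s\ge0$ runs over the eigenvalues of $\mathcal I^{-1}\mathcal K$.

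Proposition 1 bounds the number of eigenvalues with $s\le\eta^2/c$. Each of the others contributes at most $c\lambda/\eta^2=c\alpha$ to $\operatorname{tr}T$. By Lemma 2,
$$\mathbb E\|T\xi\|_\theta^2=\frac{\operatorname{tr}T^2}{n_1}\le\frac{d(\theta^\circ,\sigma)+(2h+c\alpha)p^2}{n_1}.\tag{A.9}$$
We show that one candidate is close to $\theta+T\xi$. Work on the event of Lemma 2 for this $T$.

**Step 2: stability of the constraint.** Round the entries of $\mathcal T$ towards zero to obtain a grid template $\mathcal T'$. Put $\tilde L=L_{\mathcal T'}(\tilde\theta)$ and $\bar L=L_{\mathcal T'}(\theta)$, and let $\tilde P,\tilde Q$ be the projections used in (2.2) for $\mathcal T'$. These maps act between spaces of dimension at most $c_1p$, and
$$\|\tilde L-\bar L\|_2\le c_1\sigma,\qquad\|\bar L-L\|_F\le c_1\sigma\sqrt p/a.$$

Let $P_0,P_1,P_2$ be the left singular projections of $L$ for the intervals $[0,\sigma/a]$, $(\sigma/a,a^3\sigma]$ and $(a^3\sigma,\infty)$. Then $\operatorname{rank}P_1\le a^{-8}p$, and
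$$a\sigma\|(I-\tilde P)P_0\|_F\le\|\tilde L^{\mathsf T}P_0\|_F\le c_1\sigma\sqrt p,\qquad a^3\sigma\|\tilde PP_2\|_F\le\|\tilde PL\|_F\le c_1a\sigma\sqrt p.$$
Since $P_0\preceq P\preceq P_0+P_1$,
$$\|\tilde P-P\|_F^2\le\|(I-\tilde P)P_0\|_F^2+\|\tilde PP_2\|_F^2+\operatorname{rank}P_1.$$
The same argument applies on the right. Thus
$$\|\tilde P-P\|_F+\|\tilde Q-Q\|_F\le c_1\sqrt p/a.\tag{A.10}$$

Let $\zeta=\tilde P\bar L\tilde Q$ be the value of the estimated constraint at the true parameter. We have $\|\bar L\tilde Q\|_2\le(a+c_1)\sigma$ and $\|P_1L\|_F\le a^3\sigma\cdot a^{-4}\sqrt p$. Therefore
$$\|\zeta\|_F\le\|(P_0+P_1)\bar L\|_F+\|\tilde PP_2\|_F\|\bar L\tilde Q\|_2\le c_1\sigma\sqrt p/a.\tag{A.11}$$

**Step 3: the normal equations.** Let $\tilde{\mathcal I}$ represent $\|\cdot\|_\sim^2$. Put $\tilde{\mathcal J}H=\tilde PL'_{\mathcal T'}(H)\tilde Q$ and $\tilde{\mathcal K}=\tilde{\mathcal J}^{\mathsf T}\tilde{\mathcal J}$. Lemma 2 gives $\|\tilde{\mathcal I}-\mathcal I\|_2\le c\sigma$.

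The element $\mathcal KH$ is obtained by applying the adjoint of $H\mapsto L'_{\mathcal T}(H)$, which has norm at most $c_1$, to $PL'_{\mathcal T}(H)Q$. The same description holds for $\tilde{\mathcal K}H$. Moreover $\|L'_{\mathcal T}(H)\|_2\le c_1\|H\|_2$, and the two templates differ by at most $c_1/a$. Hence (A.10) gives
$$\|(\tilde{\mathcal K}-\mathcal K)H\|_F\le c_1\sqrt p\,\|H\|_2/a.\tag{A.12}$$

Write the minimiser of (2.2) as $\theta+\delta$. Then
$$(\tilde{\mathcal I}+\tilde{\mathcal K}/\lambda)\delta=\tilde{\mathcal I}(\xi+\rho)-\tilde{\mathcal J}^{\mathsf T}\zeta/\lambda.$$
Using $(\mathcal I+\mathcal K/\lambda)T\xi=\mathcal I\xi$, we get
$$(\tilde{\mathcal I}+\tilde{\mathcal K}/\lambda)(\delta-T\xi)=\tilde{\mathcal I}\rho+(\tilde{\mathcal I}-\mathcal I)(\xi-T\xi)-\lambda^{-1}\{(\tilde{\mathcal K}-\mathcal K)T\xi+\tilde{\mathcal J}^{\mathsf T}\zeta\}.$$
The operator on the left is bounded below by $c^{-1}$. By Lemma 2, (A.11) and (A.12),
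$$\|\delta-T\xi\|_F\le c_1(\sigma+a^{-1})\sigma\sqrt p\le\alpha\sigma\sqrt p,$$
once $a$ and $n/p$ are large enough.

**Step 4: the risk.** Since $\|T\xi\|_2\le c\sigma$, the point $\theta+T\xi$ lies in $\Theta$. Projection onto $\Theta$ therefore does not increase the distance to this point. By Lemma 3, the candidate for $\mathcal T'$ has loss at most
$$\tfrac12\|T\xi\|_\theta^2+c(\alpha+\sigma)p^2/n.$$
Off the event of Lemma 2 its loss is at most $cp$, which contributes at most $cp/n$ to the expectation.

By (i) we may assume $h\le K+1$. Combining (A.9) with Lemma 4 gives
$$R_n(\theta)\le\frac{d(\theta^\circ,\sigma)+(2h+c\alpha)p^2}{2n}.$$
Choosing $\alpha\le\varepsilon/c$ completes the proof. ∎

### A.4. Proof of Theorem 2

We use the van Trees argument (Gill and Levit, 1995). Let $\alpha$ be small and put $d=d(\theta,\sigma/\alpha^2)$. We may assume that $d\ge1$ and $n\ge1/\alpha$.

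**A prior on transformations.** Choose $Z_1,\dots,Z_d$ in the leading right singular subspace of $\mathcal D_\theta$ so that the $H_i=\mathcal D_\theta Z_i$ are orthonormal for the Fisher inner product. For $u\in\mathbb R^d$ put $Z(u)=\sum u_iZ_i$ and $H(u)=\sum u_iH_i$. Then $\|Z(u)\|_F\le c\alpha^2\|u\|/\sigma$. Consequently the norm
$$\nu(u)=\max\{\|Z(u)\|_2/\alpha,\ \alpha\|H(u)\|_2/\sigma\}$$
is $c\alpha/\sigma$-Lipschitz.

Let $\varphi$ be the $N(0,(\alpha^2n)^{-1}I_d)$ density. Under $\varphi$, each bilinear form in unit vectors of $Z(u)/\alpha$, or of a component of $\alpha H(u)/\sigma$, is Gaussian with variance at most $c/p$. A net argument gives a constant $c_0$ such that $\nu\le c_0$ with probability at least $1/2$.

Let $\chi$ equal $1$ on $[0,c_0]$, vanish on $[2c_0,\infty)$ and be linear in between. Take the prior density $\varpi\propto\chi(\nu)^2\varphi$. Its total Fisher information satisfies
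$$\int\|\nabla\varpi\|^2/\varpi\le c(\alpha^2nd+\alpha^2/\sigma^2)\le c\alpha^2nd.\tag{A.13}$$

Put $\theta(u)=e^{Z(u)}\cdot\theta$. On the support of $\varpi$ we have $\|e^{Z(u)}-I\|_2\le c\alpha\le1/2$, so $\theta(u)$ satisfies Condition 1 with $4M$ in place of $M$. Differentiating the identity $\theta(u)=\theta+\int_0^1e^{sZ(u)}\cdot H(u)\,ds$ gives
$$\|\partial\theta(u)/\partial u_i-H_i\|_F\le c\|Z(u)\|_2\|H_i\|_F+c\|Z_i\|_F\|H(u)\|_2\le c\alpha.\tag{A.14}$$

Each conditional observation thus carries Fisher information at most $1+c\alpha$ about $u_i$. The first $K$ observations carry at most $c$. To see this, differentiate $\Gamma=F\Gamma F^{\mathsf T}+\operatorname{diag}(\Sigma,0)$ and use (A.7), which gives $\|\partial\Gamma/\partial u_i\|_F\le c$. The information about $u_i$ in the whole sample is therefore at most $(1+c\alpha)n$.

**Reduction to quadratic loss.** We use an information projection. For a positive definite matrix $\Omega$ of order $(K+1)p$, let $\theta[\Omega]$ be the regression parameter of $y$ on $z$ when $(y,z)\sim N(0,\Omega)$. Let $g_\vartheta(\Omega)\ge0$ be the expected conditional log likelihood ratio of $\theta[\Omega]$ to $\vartheta$ under this law. The difference $g_\vartheta-g_{\vartheta'}$ is affine in $\Omega$.

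On the support of the prior, the covariance of $v_t$ under $\theta(u)$ lies in a closed operator-norm ball $\mathcal C$ of radius $c\alpha$ about its value at $u=0$. Given any estimator $\check\theta$, let $\Omega^*$ minimise $g_{\check\theta}$ over $\mathcal C$, and put $\theta^*=\theta[\Omega^*]$. Then $\|\theta^*-\theta\|_2\le c\alpha$.

The function $g_{\theta^*}$ attains its global minimum $0$ at $\Omega^*$, so its gradient vanishes there. Hence the affine function $g_{\check\theta}-g_{\theta^*}$ is nonnegative at $\Omega^*$ and has gradient $\nabla g_{\check\theta}(\Omega^*)$. By first-order optimality it is nonnegative on $\mathcal C$. Lemma 3 now gives
$$\ell(\check\theta,\theta(u))\ge\ell(\theta^*,\theta(u))\ge\tfrac12(1-c\alpha)\|\theta^*-\theta(u)\|_\theta^2.\tag{A.15}$$

**The bound.** Let $f_u$ be the density of the data. Integration by parts and (A.14) give
$$\mathbb E\sum_i\langle\theta^*-\theta(u),H_i\rangle_\theta\,\frac{\partial\log(\varpi f_u)}{\partial u_i}=\mathbb E\sum_i\Big\langle\frac{\partial\theta(u)}{\partial u_i},H_i\Big\rangle_\theta\ge(1-c\alpha)d.$$
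By (A.13) and the information bound, $\mathbb E\|\nabla_u\log(\varpi f_u)\|^2\le(1+c\alpha)nd$. The Cauchy–Schwarz and Bessel inequalities yield
$$\mathbb E\|\theta^*-\theta(u)\|_\theta^2\ge(1-c\alpha)d/n.$$
Combine this with (A.15), and take $\alpha\le\varepsilon/c$ and $C=\alpha^{-2}$. ∎

### A.5. Proof of Corollary 1

Apply Theorem 1 with $\theta^\circ=\theta$ and Theorem 2, both with $\varepsilon/2$ in place of $\varepsilon$. Let $C_2$ be the constant in Theorem 2. By Lemma 5,
$$d(\theta,\sigma)-d(\theta,C_2\sigma)\le\varepsilon p^2/2$$
outside a further thin set. Since $d\le p^2$, the first assertion follows. Outside the same sets we also have $R_n(\theta)\le(\frac12+h+\varepsilon)p^2/n$.

Sum these two bounds over $n$, using $\sum_{Cp\le n\le\bar n}1/n\le\log(\bar n/p)$. By Theorem 1(i), the thin sets contribute at most a constant multiple of $p^2$. ∎

## References

Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.* **22**, 327–351.

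Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* **43**, 1535–1567.

Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. *Biometrika* **64**, 355–365.

Cai, Y. and Li, P. (2021). Identification of matrix joint block diagonalization. arXiv:2011.01111.

Chang, J., Fang, Q., Qiao, X. and Yao, Q. (2024). On the modelling and prediction of high-dimensional functional time series. arXiv:2406.00700.

Chang, J., Guo, B. and Yao, Q. (2018). Principal component analysis for second-order stationary vector time series. *Ann. Statist.* **46**, 2094–2124. arXiv:1410.2323.

Cheeger, J. and Gromov, M. (1986). $L_2$-cohomology and group cohomology. *Topology* **25**, 189–215.

Connes, A. and Shlyakhtenko, D. (2005). $L^2$-homology for von Neumann algebras. *J. Reine Angew. Math.* **586**, 125–168.

Elek, G. (2003). The amenability of affine algebras. *J. Algebra* **264**, 469–478.

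Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* **65**, 612–625.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Guo, S., Wang, Y. and Yao, Q. (2016). High-dimensional and banded vector autoregressions. *Biometrika* **103**, 889–903.

Han, Y., Chen, R., Zhang, C.-H. and Yao, Q. (2024). Simultaneous decorrelation of matrix time series. *J. Amer. Statist. Assoc.* **119**, 957–969.

He, H. and Kressner, D. (2024). Randomized joint diagonalization of symmetric matrices. *SIAM J. Matrix Anal. Appl.* **45**. arXiv:2212.07248.

Lipton, R. J. and Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM J. Comput.* **9**, 615–627.

Maehara, T. and Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.* **32**, 605–620.

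Mai, T., Speicher, R. and Yin, S. (2023). The free field: realization via unbounded operators and Atiyah property. *J. Funct. Anal.* **285**. arXiv:1905.08187.

Ostrovsky, D., Harchaoui, Z., Juditsky, A. and Nemirovski, A. (2016). Structure-blind signal recovery. arXiv:1607.05712.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Strassen, V. (1983). Rank and optimal computation of generic tensors. *Linear Algebra Appl.* **52/53**, 645–685.

Sundararajan, R. R. (2021). Principal component analysis using frequency components of multivariate time series. arXiv:2010.04515.

Tiao, G. C. and Tsay, R. S. (1989). Model specification in multivariate time series. *J. Roy. Statist. Soc. B* **51**, 157–213.
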